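# How many replicas does it take to iron out a rough landscape? The exact threshold of replica averaging in tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaged Gradient Descent smooths a landscape by averaging its gradient over $R$ independent random points, or replicas. In order-$k$ tensor PCA the gain stops at $R\sim N^{(k-1)/2}$. We determine what can be achieved when the averaged quantity is an arbitrary function of the position and of the derivatives of the energy up to order $s\le k/2$. Write $R=(N/\ell)^{(k-s)\ell/2}$, with $\ell$ above a large constant and $\ell=o(N)$, and put $\lambda_\ell=\sqrt{k!}\,k^{-k/4}(eN/\ell)^{(k-2)/4}$. For signal-to-noise ratio $\lambda\le(1-\varepsilon)\lambda_\ell$, every single average over replicas drawn independently of the data has vanishing overlap with the signal, in the mean-square sense. For $\lambda\ge(1+\varepsilon)\lambda_\ell$ and $\log N\ll\ell\le\sqrt N$, one explicit average has overlap tending to one. In the whole range of $\ell$, such averages, followed by gradient flow or combined with restarts, recover the signal above the same threshold.

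## 1. Introduction

Many estimation problems amount to finding the bottom of a high-dimensional landscape whose gradient at a typical point is mostly noise. Biroli, Cammarota and Ricci-Tersenghi [1] proposed to cancel this noise by averaging the gradient over $R$ independent replicas. They tested the method, Averaged Gradient Descent (AGD), on tensor PCA [2]. There one observes, for fixed $k\ge3$,
$$T=\beta\,v^{\otimes k}+W,\qquad \beta=\lambda\sqrt{N/k!}\,.$$
The signal $v$ is a unit vector of $\mathbb R^N$, and $W$ is a standard Gaussian vector in the space of symmetric tensors with the Frobenius inner product. We write $h(u)=\langle T,u^{\otimes k}\rangle$. For unit $u$, the energy of [1], with rotation-invariant noise, is $H(\sqrt N u)=-\sqrt{N/k!}\,h(u)$.

For odd $k$, the analysis in [1] gives the averaged gradient an overlap of order $\lambda N^{-(k-1)/4}$ with $v$. This is enough to start gradient descent when $\lambda\gg N^{(k-2)/4}$. Nothing is gained beyond $R_{\rm opt}\sim N^{(k-1)/2}$ replicas, because the average has then reached its expectation, which is itself noisy.

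Is $R_{\rm opt}$ a limit of averaging, or only of the decision to average the bare gradient? One could weight each replica by its energy, normalize its gradient, or use any function of its Hessian. We optimize over all such choices, with derivatives up to order $s\le k/2$.

The answer is a long plateau followed by a jump. Below the scale $\lambda\sim N^{(k-2)/4}$, no single average has appreciable mean-square overlap until $R$ reaches $R_c$, where
$$\log R_c\sim\frac{2e(k-s)}{k-2}\Big(\frac{k!}{k^{k/2}}\Big)^{\frac{2}{k-2}}\,\frac{N\log\lambda}{\lambda^{4/(k-2)}},\qquad 1\ll\lambda\ll N^{\frac{k-2}4}. \tag{1}$$
For odd $k$, no average on the plateau beats the bare gradient by more than a constant factor. Once $\log R$ exceeds (1) by a factor $1+\varepsilon$, the signal can be recovered. One average alone does it when $N^{(k-2)/8}\ll\lambda\ll(N/\log N)^{(k-2)/4}$. For $k=3$ and gradient data, (1) reads
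$$\log R_c\sim \frac{16e}{3}\,\frac{N\log\lambda}{\lambda^4}.$$

For odd $k$ the required change to AGD is simple: replace the gradient $g$ by a Wick-ordered power ${:}|g|^{D-1}g{:}$. For fixed $D$ this costs about $R_{\rm opt}^D$ replicas, so the saturation found in [1] is the first step of a hierarchy.

## 2. Related Works

Langevin dynamics and gradient descent from a random start succeed above the scale $N^{(k-2)/2}$ [3]. Partial traces and homotopy reach $N^{(k-2)/4}$ up to logarithms [4, 5]. Das and Schramm [6] proved that averaged, annealed Markov chains succeed for $\lambda\gtrsim N^{(k-2)/4}$. For $k=3$ and $\lambda\gtrsim N^{1/4}$, the optimal number of adaptive gradient queries is studied in [7]. These results do not address $\lambda\ll N^{(k-2)/4}$.

In that regime, sum-of-squares and Kikuchi methods reach $\lambda\approx(N/\ell)^{(k-2)/4}$ in time $N^{O(\ell)}$ [8, 9], and logarithmic losses were removed in the settings of [10, 11]. Low-degree polynomials follow the same trade-off [12–16]. We do not claim a better running time than these methods. Our result is the exact cost of replica averaging, with a converse that makes no degree, smoothness or computational assumption on the averaged function.

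Several ideas are borrowed. Averages of Hermite polynomials over the prior form the low-degree likelihood ratio [12], and related estimators appear in [15]. Connected tensor diagrams are used in [13]. The cumulant certificate in our converse is that of Schramm and Wein [17], and noise splitting is used in [5]. The main new steps are a sharp domination of spherical cumulants by Gaussian moments (SM2), a sharp bound on what one replica sees beyond degree $D$ (SM3), and an observable that attains both bounds (SM4, SM5).

## 3. Replica averages

Fix $k\ge3$ and $0\le s\le k/2$. Put $\gamma=k/2-1$, and let $r=1$ for odd $k$ and $r=2$ for even $k$. Constants $C,c$ depend only on $k$ and $\varepsilon$, and $N$ is large. The norm $|\cdot|$ is Euclidean or Frobenius.

A replica at the unit vector $u$ sees $J(u)=T(u^{\otimes(k-s)},\cdot,\dots,\cdot)$. This is equivalent to seeing the derivatives of $h$ at $u$ of order at most $s$. A **replica average** is
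$$\hat G=\frac1R\sum_{\alpha=1}^R\psi\big(u_\alpha,J(u_\alpha)\big).$$
Here the $u_\alpha$ are i.i.d., with any law, and independent of $(v,W)$. The observable $\psi$ is any square-integrable function, vector-valued for odd $k$ and matrix-valued for even $k$.

The target is $Y(v)=v$ for odd $k$ and $Y(v)=(vv^\top-I/N)/\sqrt{1-1/N}$ for even $k$. For $v$ uniform on the sphere, the best overlap is
$$m^*(R,\lambda)=\sup_{\hat G}\frac{\mathbb E\langle\hat G,Y(v)\rangle}{(\mathbb E|\hat G|^2)^{1/2}}\in[0,1].$$

We now define the observables that attain the threshold. Let $x,y$ be independent standard Gaussian vectors and write
$$h(x,y)=T(x^{\otimes(k-s)},y^{\otimes s})=S+w(x,y),$$
$$S=\beta z_1^{k-s}z_2^{s},\qquad z=(\langle v,x\rangle,\langle v,y\rangle).$$
Wick powers are ${:}h^d{:}=\sigma^d\,\mathrm{He}_d(h/\sigma)$, where $\sigma^2$ is the variance of $w(x,y)$ over $W$. Put $o=y$ if $k$ and $s$ are both odd, and $o=x$ otherwise. For a polynomial $P$ of degree $D\equiv k\pmod 2$, set
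$$\psi(u)=\mathbb E_{x,y}\big[o^{\otimes r}\,{:}P(h(x,y)){:}\ \big|\ x/|x|=u\big],\qquad G=\mathbb E_u\psi(u), \tag{2}$$
with $u$ uniform. This $\psi$ depends on $T$ only through $J(u)$. We use two choices of $P$.

- The **plain** choice is $P(\xi)=\xi^D/D!$. It does not require knowing $\lambda$.
- The **connected** choice is $P=P_D$, where $\sum_n t^nP_n(\xi)=e^{t\xi}/\mathbb E e^{tS}$ as formal series.

For $s=1$ and odd $k$, the plain choice gives $\psi\propto{:}|g|^{D-1}g{:}$ with $g=\nabla h(u)$. At $D=1$ this is the observable of [1].

> **Algorithm 1.** *Input:* a degree $D\equiv k\pmod2$ and a constant $\rho<1$. Averages $\hat G$ use the plain choice. The symbol $W'$ denotes a fresh copy of the noise, drawn by the algorithm.
>
> 1. **$k$ odd, $D\le\sqrt N$.** Compute $\hat G$ and run gradient flow from $\hat G/|\hat G|$.
> 2. **$k$ even, $D\le\sqrt N$.** Set $T_1=\rho T+\sqrt{1-\rho^2}\,W'$ and $T_2=\sqrt{1-\rho^2}\,T-\rho W'$. Let $V$ be spanned by the top $\lceil N/D^2\rceil$ eigenvectors of $\hat G(T_1)$. Average $xx^\top\langle T_2,x^{\otimes k}\rangle$ over $N^{k+3}$ replicas $x\sim\mathcal N(0,I_V)$. Run gradient flow from the top eigenvector in $V$.
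> 3. **$D>\sqrt N$.** Compute $\hat G(\rho T+\sqrt{1-\rho^2}\,W')$ independently $\lceil e^{5D/(1-\rho)}\rceil$ times. Collect the directions $\pm\hat G/|\hat G|$ for odd $k$, or the two extreme eigenvectors for even $k$. Return the candidate with the largest $h$.

Gradient flow means $\dot u=(I-uu^\top)\nabla h(u)/(k\sqrt N)$, run for at least unit time.

## 4. Theoretical analysis: from the number of replicas to the exact threshold

For $1\le\ell\le N/e$ define
$$R_\ell=(N/\ell)^{(k-s)\ell/2},\qquad \lambda_\ell=\sqrt{k!}\;k^{-k/4}\,(eN/\ell)^{(k-2)/4}.$$
Eliminating $\ell$ gives (1). Fix $\varepsilon\in(0,1)$.

**Theorem 1 (plateau).** *There is $\ell_0$ such that, if $\ell_0\le\ell=o(N)$, $R\le R_\ell$ and $\lambda\le(1-\varepsilon)\lambda_\ell$, then*
$$m^*(R,\lambda)\le C\lambda N^{-(k+r-2)/4}+N^{-k}=O(N^{-r/4}).$$

**Theorem 2 (jump).** *If $\log N\ll\ell\le\sqrt N$, $R\ge R_\ell$ and $\lambda\ge(1+\varepsilon)\lambda_\ell$, then $m^*(R,\lambda)\to1$.*

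**Theorem 3 (recovery).** *For every $\delta>0$ there is $\ell_0$ such that the following holds when $\ell_0\le\ell=o(N)$ and $\lambda\ge(1+\varepsilon)\lambda_\ell$. Algorithm 1, with parameters independent of $\lambda$, uses at most $R_\ell$ replicas in total. For every $v$, it returns $\hat u$ with $|\langle\hat u,v\rangle|=1-o(1)$ with probability at least $1-\delta-o(1)$.*

Taking $\ell$ constant, polynomially many replicas suffice at any fixed positive multiple of $N^{(k-2)/4}$.

The lemmas below are proved in the Supplementary Material (SM). Throughout, $\tau$ denotes a quantity of the form $(1+o(1))(\lambda/\lambda_D)^2$.

### 4.1 Below the threshold

For a symmetric tensor $t$, put $t(v)=\beta\langle t,v^{\otimes k}\rangle$. Define homogeneous polynomials $\kappa_d$ of degree $d$, and a function $U$ of the noise alone, by
$$\frac{\mathbb E_v[Y(v)e^{t(v)}]}{\mathbb E_v[e^{t(v)}]}=\sum_{d\ge1}\kappa_d(t),\qquad U=\sum_{d=1}^D{:}\kappa_d{:}(W).$$
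The point is that $U$ is small, and yet one replica can hardly tell it apart from the signal.

**Lemma 1.** *If $D=o(N)$ and $\lambda\le(1-\varepsilon/2)\lambda_D$, then $\mathbb E|U|^2\le C\lambda^2N^{-(k+r-2)/2}$.*

**Lemma 2.** *Under the same assumptions, uniformly in $u$ and $\psi$,*
$$\big|\mathbb E\langle\psi(u,J(u)),\,Y(v)-U\rangle\big|\le R_D^{-1/2+o(1)}\,\big(\mathbb E|\psi(u,J(u))|^2\big)^{1/2}.$$

*Proof of Theorem 1.* Take $D=\lceil(1+\varepsilon')\ell\rceil$, with $\varepsilon'$ small and $\ell_0$ large enough that $\lambda\le(1-\varepsilon/2)\lambda_D$. Then $R_D\ge R_\ell^{1+\varepsilon'/2}$. The terms of $\hat G$ are i.i.d. given $T$, so
$$\mathbb E|\hat G|^2=R^{-1}\mathbb E|\psi|^2+(1-R^{-1})\,\mathbb E|\mathbb E_u\psi|^2\ge R^{-1}\mathbb E|\psi|^2.$$
Write $Y=U+(Y-U)$. Cauchy–Schwarz and Lemma 2 give
$$m^*\le(\mathbb E|U|^2)^{1/2}+\sqrt R\,R_D^{-1/2+o(1)}.$$
Lemma 1 bounds the first term. The second is at most $R_\ell^{-\varepsilon'/5}\le N^{-k}$ for large $\ell_0$. ∎

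### 4.2 Above the threshold

In the remaining lemmas, $D=o(N)$, $D\equiv k\pmod 2$ and $\lambda\ge(1+\varepsilon/2)\lambda_D$. For the connected choice we also assume that $D$ exceeds a large constant. Let $W_0$ be the restriction of $W$ to $v^\perp$.

**Lemma 3.** *For either choice in (2) there is $a>0$ such that $\mathbb EG=av$ for odd $k$. For even $k$, $\mathbb EG=(a-b)vv^\top+bI$ with $0\le b\le a/(2D+1)$. There is an $L^2$-orthogonal decomposition $G-\mathbb EG=\sum_{j=1}^D\sum_{i\ge0}G_{j,i}$, with $G_{j,i}$ in the $j$-th Wiener chaos, such that*
$$\mathbb E|G_{j,i}|^2\le Ca^2j^4\,\tau^{-j}(j/D)^{\gamma j}\,\frac{C^i\,\xi_j^{\,i-r}}{i!},\qquad \xi_j=D\sqrt{j/N}. \tag{3}$$
*The term $G_{j,i}$ vanishes when $kj+r-i$ is odd. The term $G_{j,0}$ depends only on $W_0$ and annihilates $v$. For the connected choice, $b=0$ and $G_{j,0}=0$ for $j<D$.*

**Lemma 4.** *For either choice, $\mathbb E|\psi|^2\le a^2C^DN^2R_D$.*

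Let $D$ be the largest integer below $(1-\varepsilon')\ell$ with the parity of $k$. Take $\varepsilon'$ and $1-\rho$ small enough that $\rho\lambda\ge(1+\varepsilon/2)\lambda_D$. The lemmas then also apply to $\rho T+\sqrt{1-\rho^2}\,W'$.

By Lemma 4, an average over $C_1^DN^3R_D$ replicas, with $C_1$ large, satisfies
$$\mathbb E|\hat G-G|^2\le 9^{-D}a^2/(8N). \tag{4}$$
Moreover $\log(R_\ell/R_D)\ge c\,\ell\log(N/\ell)$. For large $\ell_0$, the budget $R_\ell$ therefore covers all the averages in Algorithm 1.

Suppose now that $D\le\sqrt N$. Write $\hat G=\mathbb EG+G_0+G_1$, where $G_0=\sum_jG_{j,0}$. By parity, $G_1$ consists of the terms with $i\ge r$ and the sampling error. Since $\xi_j\le\sqrt j$ and $(j/D)^{\gamma j}\le(j/D)^\gamma$, summing (3) gives
$$\mathbb E|G_0|^2\le Ca^2D^{-\gamma}(\sqrt N/D)^r,\qquad \mathbb E|G_1|^2\le Ca^2(D^{-\gamma}+N^{-1}). \tag{5}$$

*Proof of Theorem 2.* Use the connected choice. Then $G_0=G_{D,0}$, so (3) gives $\mathbb E|G_0|^2\le Ca^2D^4\tau^{-D}N$. This is $o(a^2)$ because $D\gg\log N$. Together with (5), we get $\mathbb E|\hat G-av^{\otimes r}|^2=o(a^2)$. ∎

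The next three subsections prove Theorem 3.

### 4.3 Case I: $k$ odd, $D\le\sqrt N$

The starting point may have overlap only of order $N^{-1/4}$, and it depends on the noise that drives the flow. The decomposition (5) controls this dependence.

**Lemma 5.** *There is a constant $K$ such that the following hold outside an event of probability $o(1)$.*

*(a) Gradient flow from any point with $\langle u,v\rangle\ge1/5$ reaches overlap $1-o(1)$ in time $o(1)$ and keeps it.*

*(b) Let $k$ be odd and $m_0=K(D/N)^{1/4}$. If $|G_0|\le a/m_0$ and $|G_1|\le a/4$, the flow from $\hat G/|\hat G|$ reaches overlap $1/5$ before time $1/2$.*

By (5), $\mathbb E|G_0|^2m_0^2/a^2\le CD^{-\gamma-1/2}$. Markov's inequality shows that the assumptions of (b) hold with probability at least $1-CD^{-\gamma}-o(1)$. Taking $\ell_0$ large proves this case.

### 4.4 Case II: $k$ even, $D\le\sqrt N$

Here the first average serves to reduce the dimension. Let $n=\lceil N/D^2\rceil$. By (5), with probability at least $1-CD^{-\gamma}-o(1)$,
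$$|G_0|\le a\sqrt n/20,\qquad |G_1|\le a/20.$$
Put $A=\hat G-bI$. By rank-one interlacing, its $(n+1)$-th eigenvalue is at most $|G_0+G_1|/\sqrt n\le a/10$. Also $a-b\ge4a/5$ and $|Av-(a-b)v|\le a/20$. Hence the component of $v$ outside $V$ has norm at most $1/14$.

The tensor $T_2$ is independent of $T_1$. Its restriction to $V$ has spike $v'$, the normalized projection of $v$, with strength $\beta_2\ge c\beta$. Up to a multiple of the identity, $\mathbb E_x[xx^\top\langle T_2,x^{\otimes k}\rangle]$ equals $c_k\beta_2v'v'^\top$ plus a noise matrix, where $c_k>0$.

This noise matrix is Gaussian and orthogonally invariant on $V$. Its mean squared Frobenius norm is $\mathbb E\langle x,x'\rangle^{k+2}\le Cn^{k/2+1}$. Its traceless part is therefore a multiple of a traceless GOE matrix, with mean operator norm at most $Cn^{k/4}$. The sampling error is $o(\beta_2)$ in mean square.

Since $\beta_2^2/n^{k/2}\ge cD^{k-\gamma}$, the top eigenvector has absolute overlap at least $0.9$ with $v'$, with probability at least $1-\delta/2$ for large $\ell_0$. Lemma 5(a), applied to $\pm v$, concludes.

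### 4.5 Case III: $D>\sqrt N$

The length of $G$ may now fluctuate strongly, so we control its direction instead. Put $G'=G$ for odd $k$ and $G'=G-bI$ for even $k$. Let $X=\langle G',v^{\otimes r}\rangle$ and $\Delta=|G'-Xv^{\otimes r}|$.

**Lemma 6.** *For the plain choice and $D>\sqrt N$, $\mathbb E\Delta^2=o(\mathbb EX^2)$.*

Choose $\eta\to0$ with $\mathbb E\Delta^2\le\eta^2\mathbb EX^2/4$, and set $\Theta=\eta^2(X^2-a^2/16)-\Delta^2$. Since $\mathbb EX\ge a/2$, we have $\mathbb E\Theta\ge\eta^2\mathbb EX^2/2$. Also $\Theta\le\eta^2X^2$, and hypercontractivity gives $\mathbb EX^4\le9^D(\mathbb EX^2)^2$. By Cauchy–Schwarz, $\mathbb P(\Theta>0)\ge9^{-D}/4$.

On this event $|X|\ge a/4$ and $\Delta\le\eta|X|$. With (4), one trial produces a candidate of overlap $1-o(1)$ with probability at least $9^{-D}/8\ge e^{-3D}$.

Let $f(\tilde W)\in[0,1]$ be the success probability given the noise $\tilde W=\rho W+\sqrt{1-\rho^2}\,W'$ of the trial. Put $p=1-\rho$ and $\mathcal B=\{W:\mathbb E[f(\tilde W)\mid W]\le e^{-4D/p}\}$. Reverse hypercontractivity (SM1) gives
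$$e^{-4D/p}\ge\mathbb E[1_{\mathcal B}(W)f(\tilde W)]\ge\big(\mathbb P(\mathcal B)\,e^{-3D}\big)^{1/p},$$
so $\mathbb P(\mathcal B)\le e^{-D}$. Outside $\mathcal B$, one of the $\lceil e^{5D/p}\rceil$ trials succeeds with probability $1-o(1)$.

Finally, $h(u)=\beta\langle u,v\rangle^k+O(\sqrt N)$ uniformly on the sphere, and $\beta\gg\sqrt N$. So the candidate with the largest $h$ also has absolute overlap $1-o(1)$. This completes the proof of Theorem 3. ∎

## 5. Conclusions and discussion

Uncorrelated replicas can iron out the tensor PCA landscape far beyond $R_{\rm opt}$, but the gain arrives all at once, at the value (1). The kind of local information enters only through the factor $k-s$. For $k=3$, access to gradients rather than energies reduces $\log R_c$ by one third.

The converse has a definite scope. It bounds the mean-square overlap of one average over data-independent replicas. It does not cover a moving centre of mass, or the later stages of Algorithm 1. A single average is shown to jump to overlap one only for $\log N\ll\ell\le\sqrt N$. A converse for many adaptive rounds, and the case $s>k/2$, are not settled here.

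# Supplementary Material

## SM1: Gaussian tools

Let $\mu_p$ be the $p$-th absolute moment of a standard Gaussian. Then $\mu_p\asymp(p/e)^{p/2}$ and $\mu_{p+1}/\mu_p\asymp\sqrt{p+1}$. For $\tilde N=(1+o(1))N$, Stirling's formula and the definition of $\lambda_D$ give
$$L_n:=\beta^{2n}\tilde N^{-kn/2}\,\frac{\mu_{kn}}{n!}\asymp(n+1)^{-1/2}\,\tau^n(n/D)^{\gamma n}. \tag{6}$$

For a possibly vector-valued polynomial $c(t)$, put ${:}c{:}=e^{-\nabla^2/2}c$ and $\|c\|^2=\mathbb E|{:}c{:}(W)|^2$. We use these standard facts [18].

- Distinct monomials in orthonormal coordinates are orthogonal for $\|\cdot\|$. So $\|c\|$ increases with the absolute values of the coefficients.
- For homogeneous $c,c'$ of degrees $n,n'$, one of them scalar, $\|cc'\|\le2^{(n+n')/2}\|c\|\,\|c'\|$.
- For a random pair $(F,\zeta)$ with independent copy $(F',\zeta')$,
$$\big\|\mathbb E[F\langle t,\zeta\rangle^l]/l!\big\|^2=\mathbb E[\langle F,F'\rangle\langle\zeta,\zeta'\rangle^l]/l!. \tag{7}$$
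- For an orthogonal projection $\Pi$, $\mathbb E[{:}c{:}(W)\mid\Pi W]={:}c\circ\Pi{:}(W)$.
- A Gaussian polynomial of degree at most $n$, scalar or vector-valued, has $L^4$ norm at most $3^{n/2}$ times its $L^2$ norm.

We also use three further results.

- *Reverse hypercontractivity* [19]. For $\rho$-correlated standard Gaussians, $f,g\ge0$ and $p=1-\rho$, one has $\mathbb E[g(W)f(\tilde W)]\ge(\mathbb Eg^p\,\mathbb Ef^p)^{1/p}$.
- *Banach's theorem* [20]. A symmetric multilinear form on a Euclidean space has the same norm as its restriction to the diagonal.
- *The noise maximum* [2]. For some $B=B(k)$, $\max_{|u|=1}|\langle W,u^{\otimes k}\rangle|\le B\sqrt N$ with probability $1-o(1)$.

## SM2: Cumulants on the sphere (Lemma 1)

Give symmetric tensors the orthonormal coordinates indexed by monomials. Then $t(v)$ has nonnegative coefficients as a polynomial in $(t,v)$. Write $A\preceq A'$ if each coefficient of $A(t)$ is bounded in absolute value by the corresponding coefficient of $A'(t)$.

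Let $[F]=\mathbb E_v[Fe^{t(v)}]/\mathbb E_ve^{t(v)}$, and let $[F]_d$ be its part of degree $d$ in $t$. In this section and the next, $x\sim\mathcal N(0,I/N')$ with $N'=N-1-kD$. We claim that, for every monomial $F(v)$ and every $d\le D$,
$$[F]_d\preceq\mathbb E_x[F(x)\,t(x)^d]/d!. \tag{8}$$

We induct on $d$, and then on the degree $n$ of $F$. The case $n=0$ is clear. Otherwise write $F=v_iF'$. Integration by parts on the sphere gives
$$(N+n-2)\,[F]=[\partial_iF']+[F'\,\partial_it(v)]-k\,[F\,t(v)].$$
Take the part of degree $d$ and apply the induction hypothesis to each term. By Gaussian integration by parts, the bounds on the first two terms add up to $N'$ times the right side of (8). The third term is bounded by $kd$ times that right side. Since $N'+kd\le N-1\le N+n-2$, the claim follows.

For $d\ge1$, $\kappa_d$ equals $[v^{\otimes r}]_d$ up to a factor $1+O(1/N)$. By (6), (7) and (8),
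$$\|\kappa_d\|^2\le2\beta^{2d}\,\frac{\mathbb E\langle x,x'\rangle^{kd+r}}{d!}\le C\,(d/N)^{r/2}\,\tau^d(d/D)^{\gamma d}.$$
Here we used $\mathbb E\langle x,x'\rangle^p\le\mu_p\big((N+p)/N'^2\big)^{p/2}$. As $\tau\le1-\varepsilon/2$, the sum over $1\le d\le D$ is at most $CN^{-r/2}\tau D^{-\gamma}\le C\lambda^2N^{-\gamma-r/2}$. ∎

## SM3: What one replica sees (Lemma 2)

Choose coordinates with $u=e_1$. Then $J(u)$ is equivalent to $\Pi T$, where $\Pi$ keeps the monomials divisible by the $(k-s)$-th power of the first coordinate. Write
$$\Pi T=Z+\zeta,\qquad Z=\Pi W,\quad\zeta=\beta\,\Pi v^{\otimes k}.$$
Put $c_d=\kappa_d\circ\Pi$ and $c=\sum_{d\le D}c_d$. Conditioning on $(v,Z)$ replaces $U$ by ${:}c{:}(Z)$.

**Moments.** Let $q=\langle u,v\rangle$, and use primes for an independent copy. Then
$$\langle\zeta,\zeta'\rangle=\beta^2\sum_{i\le s}\binom ki(qq')^{k-i}\big(\langle v,v'\rangle-qq'\big)^i,$$
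and hence
$$|\langle\zeta,\zeta'\rangle|\le C\beta^2|qq'|^{k-s}\big(|\langle v,v'\rangle|+|qq'|\big)^s. \tag{9}$$
By assumption $\beta^2\le CN^{k/2}D^{-\gamma}$. In particular $\mathbb E|\zeta|^2\le C\beta^2N^{s-k}\le C$, because $s\le k/2$.

The variables $q$ and $\langle v,v'\rangle$ have $L^p$ norms at most $C\sqrt{\min(p,N)/N}$. With $\epsilon=(D/N)^{(k-s)/2}$, it follows that for $1\le l\le D$,
$$\frac{(\mathbb E\langle\zeta,\zeta'\rangle^{2l})^{1/2}}{l!}\le\Big(\frac{C\beta^2(l/N)^{k-s/2}}{l}\Big)^l\le(C\epsilon)^l. \tag{10}$$
The same holds with the Gaussian $x$ of SM2 in place of $v$. Since $\Pi$ is a coordinate projection, (8) and (7) give $\|c_d\|^2\le(C\epsilon)^d$.

Larger $l$ requires a truncation. Let $\mathcal A=\{Nq^2\le4\log R_D\}$, so that $\mathbb P(\mathcal A^c)\le2R_D^{-2}$. On $\mathcal A$ we have $q^2\le C(D/N)\log(N/D)$. Using (9) for $l>D$ and (10) for $l\le D$, we get for all $l$
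$$\frac{\mathbb E[1_{\mathcal A}1_{\mathcal A'}|\langle\zeta,\zeta'\rangle|^l]}{l!}\le b_l^{\,l},$$
where
$$b_l=C\epsilon\,\log^k(N/D)\,\max\Big(1,\frac{\min(l,N)}D\Big)^{(s/2-1)_+}.$$
The sequence $b_l$ is nondecreasing. Since $s\le k/2$, its limit satisfies $b_\infty\le C(D/N)\log^k(N/D)\to0$.

**The remainder.** Consider the power series
$$\Xi(t)=\mathbb E_v\big[1_{\mathcal A}\,e^{\langle t,\zeta\rangle}\,(Y(v)-c(t))\big]=\sum_{n\ge0}\Xi_n(t).$$
By (7) and the product rule of SM1, $\|\Xi_n\|\le(Cb_n)^{n/2}$.

Without the indicator, the terms of degree $n\le D$ would vanish, by the definition of $\kappa_d$. For these $n$ we may therefore replace $1_{\mathcal A}$ by $-1_{\mathcal A^c}$. Cauchy–Schwarz and (10) then give $\|\Xi_n\|\le\mathbb P(\mathcal A^c)^{1/2}(Cb_n)^{n/2}$.

For $n>D$, the inequality $b_n\le b_D(n/D)^k$ gives
$$(Cb_n)^n\le(Cb_D)^D(Ce^kb_\infty)^{n-D}.$$
Therefore
$$\big\|{:}\Xi{:}(Z)\big\|_{L^4}\le\sum_n3^{n/2}\|\Xi_n\|\le\frac C{R_D}+(Cb_D)^{D/2}\le R_D^{-1/2+o(1)}. \tag{11}$$

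**Change of measure.** The Wick ordering of $c(t)e^{\langle t,\zeta\rangle}$ is the function ${:}c{:}(Z-\zeta)\,e^{\langle\zeta,Z\rangle-|\zeta|^2/2}$. Shifting $Z$ therefore yields
$$\mathbb E\big\langle\psi(Z+\zeta),\,1_{\mathcal A}\,(Y-{:}c{:}(Z))\big\rangle=\mathbb E\big\langle\psi(Z),\,{:}\Xi{:}(Z)\big\rangle.$$
Let $\pi$ be the density of $Z+\zeta$ with respect to the law of $Z$. Jensen's inequality gives $\pi(Z)\ge\exp(\langle\mathbb E\zeta,Z\rangle-\mathbb E|\zeta|^2/2)$, so $\mathbb E\,\pi(Z)^{-2}\le C$. By Hölder's inequality, the right side above is at most $C(\mathbb E|\psi(Z+\zeta)|^2)^{1/2}$ times (11) in absolute value.

On the complement, independence of $Z$ and $v$ bounds the contribution by
$$(\mathbb E|\psi(Z+\zeta)|^2)^{1/2}\,\mathbb P(\mathcal A^c)^{1/2}\,(1+\|c\|).$$
This is also within the claimed bound. ∎

## SM4: Signal and noise of the average (Lemma 3)

In both choices $P^{(j)}=P_{D-j}$, where for the plain choice we set $P_n(\xi)=\xi^n/n!$. The binomial formula for Hermite polynomials gives
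$$G=\sum_{j=0}^D\frac1{j!}\,\mathbb E_{x,y}\big[o^{\otimes r}P_{D-j}(S)\,{:}w(x,y)^j{:}\big].$$
The term $j=0$ is the stated mean, with $a=\mathbb E[z_o^rP(S)]$, $b=\mathbb EP(S)$ and $z_o=\langle v,o\rangle$.

Let $\chi=(k-s)^{k-s}s^s/k^k$. Then $\mathbb E|S|^n\asymp\beta^n\chi^{n/2}\mu_{kn}$. For the plain choice this gives
$$a\asymp\beta^D\chi^{D/2}\mu_{kD}D^{r/2}/D!,$$
and, for even $k$, $b=a/((k-s)D+1)$.

The coefficient tensor of the $j$-th term has $n=kj+r$ indices. In a basis containing $v$, let $G_{j,i}$ be the part with exactly $i$ indices along $v$. These parts are orthogonal, and $G_{j,0}$ has the stated properties.

Let $M=[x\ y]^\top[x'\ y']$ be the $2\times2$ matrix of inner products with an independent copy. Split it as $M=zz'^\top+M^\perp$. The noise covariance is
$$\mathbb E_W[w(x,y)w(x',y')]=\Gamma(M):=\langle f,M^{\otimes k}f\rangle,$$
where $f$ is the symmetric tensor on $\mathbb R^2$ that represents $z_1^{k-s}z_2^s$. Consequently
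$$\mathbb E|G_{j,i}|^2=\frac1{j!}\,\mathbb E\big[Q_{j,i}\,P_{D-j}(S)P_{D-j}(S')\big], \tag{12}$$
where $Q_{j,i}$ is the part of $M_{oo}^r\Gamma(M)^j$ of degree $i$ in $zz'^\top$. The law of $M^\perp$ is symmetric, so (12) vanishes for odd $n-i$.

**The plain choice.** The norm of $f$ as a multilinear form is $\sqrt\chi$. Its entries are nonnegative, so, as in [21], the rows $M_1,M_2$ of $M$ satisfy
$$|\Gamma(M)|\le\sum_If_I\,|f(M_{i_1},\dots,M_{i_k})|\le\sqrt\chi\,|M_1|^{k-s}|M_2|^s\le\chi|M|^k.$$
Banach's theorem then gives
$$|Q_{j,i}|\le\chi^j\binom ni(|z||z'|)^i\,|M^\perp|^{n-i}.$$

Put $\tilde N=N+kD+2$. We need three estimates.

1. In polar coordinates, $\mathbb E|z|^i|S|^{D-j}\le(C\sqrt D)^i\,\mathbb E|S|^{D-j}$.
2. For even $p\le n$, $\mathbb E|M^\perp|^p\le C(p+1)^{3/2}\mu_p\tilde N^{p/2}$. Indeed, let $A$ be a $2\times2$ matrix of unit norm. Given $(x,y)$, the variable $\langle A,M^\perp\rangle$ is Gaussian, and its variance is a convex combination of two chi-square variables with $N-1$ degrees of freedom. So its $p$-th moment is at most $\mu_p\tilde N^{p/2}$. Now average $A$ over the unit sphere of $\mathbb R^4$.
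3. From $\mu_{p+1}/\mu_p\asymp\sqrt{p+1}$, we get $\binom ni\mu_{n-i}\le Cj^{r/2}\mu_{kj}(C\sqrt j)^i/i!$.

Insert these in (12). The powers of $\chi$ cancel against those in $a^2$, leaving
$$\frac{\mathbb E|G_{j,i}|^2}{a^2}\le Cj^{3/2}\,\frac{L_jL_{D-j}^2}{L_D^2}\,\Big(\frac j{\xi_j}\Big)^r\,\frac{(C\xi_j)^i}{i!}.$$
By (6) and $(D+1)/(D-j+1)\le j+1$, the ratio of the $L$'s is at most $C\sqrt j\,\tau^{-j}(j/D)^{\gamma j}$. This proves (3).

**The connected choice.** Regard each factor $S$ as a vertex with $k-s$ half-edges of one colour and $s$ of another. For a monomial $z^\alpha$, the moment $\beta^{-l}\mathbb E[z^\alpha S^l]$ counts the colour-preserving pairings of $l$ such vertices and $|\alpha|$ external legs. Dividing the generating series by $\mathbb Ee^{tS}$ removes exactly the pairings that have a component with no external leg. Hence
$$0\le\mathbb E[z^\alpha P_l(S)]\le\mathbb E[z^\alpha S^l]/l!,\qquad\mathbb EP_l(S)=0\quad(l\ge1).$$
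The coefficients of $Q_{j,i}$ and the mixed moments of $M^\perp$ are nonnegative. So (12) is at most its value for the plain choice, and it vanishes for $i=0$, $j<D$. Likewise $b=0$.

It remains to check that $a$ keeps its size. In a uniform pairing of $2E$ points, a given set of $2E'$ points is paired internally with probability
$$\binom E{E'}\Big/\binom{2E}{2E'}\le\binom{2E}{2E'}^{-1/2}.$$
Apply this to both colours. A given set of $l$ vertices is then closed under the pairing with probability at most $\binom Dl^{-k/2}$. For $l=D$ the probability is $O(1/D)$. Since $\sum_{0<l<D}\binom Dl^{1-k/2}=O(D^{-1/2})$, the connected value of $a$ is $1-O(D^{-1/2})$ times the plain one. ∎

## SM5: Sampling error (Lemma 4)

By Jensen's inequality we may condition on $x$ instead of $x/|x|$. This gives
$$\mathbb E|\psi|^2\le\sum_{j=0}^D\frac1{j!}\,\mathbb E\big[M_{oo}^r\,\Gamma(M)^jP_{D-j}(S)P_{D-j}(S')\big],$$
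where now $x'=x$ and $y'$ is independent. In this case
$$|\Gamma(M)|\le|x|^{2(k-s)}\big(|\langle y,y'\rangle|+|\langle u,y\rangle\langle u,y'\rangle|\big)^s.$$
So $\Gamma(M)^j$ has $L^4$ norm at most $(CN^{k-s}(ND)^{s/2})^j$. The $L^4$ norm of $M_{oo}^r$ is at most $CN^2$.

For $l\le D$, the $L^4$ norm of $S^l/l!$ is at most $(C\beta D^\gamma)^l$. Summing over the compositions of $l$, a bound of the same form holds for the coefficients of $1/\mathbb Ee^{tS}$. It therefore holds for $P_l(S)$ in both choices.

Finally, $a\ge(c\beta D^\gamma)^D$ and $\beta^2\ge cN^{k/2}D^{-\gamma}$. Hölder's inequality yields
$$\frac{\mathbb E|\psi|^2}{a^2}\le C^DN^2\sum_{j=0}^D\frac{\big(D\,(N/D)^{(k-s)/2}\big)^j}{j!}\le(Ce)^DN^2R_D.\qquad∎$$

## SM6: Gradient flow (Lemma 5)

Put $\Lambda=\beta/\sqrt N$, which tends to infinity, and $F(X)=W(X^{\otimes(k-1)},\cdot)/\sqrt N$. We work on the noise-maximum event of SM1. There $|F(X)|\le B|X|^{k-1}$, and $F$ is $L$-Lipschitz on $|X|\le5$ for a constant $L$.

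**(a)** The overlap obeys $\dot m\ge\Lambda m^{k-1}(1-m^2)-B\sqrt{1-m^2}$. This is at least $c\sqrt\Lambda$ whenever $m\ge1/5$ and $1-m^2\ge\Lambda^{-1/2}$.

**(b)** Consider the unnormalized flow
$$\dot X=\Lambda\langle v,X\rangle^{k-1}v+F(X),\qquad X(0)=m_0\hat G/a.$$
Its direction follows the gradient flow, at speed multiplied by $|X|^{k-2}$. Write $X=mv+X^\perp$.

We compare $X$ with the solution of
$$\dot X^\circ=(I-vv^\top)F(X^\circ),\qquad X^\circ(0)=m_0G_0/a.$$
This path lies in $v^\perp$ and depends only on $W_0$. If $W_0$ satisfies the noise bound and $|X^\circ(0)|\le1$, then $|X^\circ|\le2$ up to time $t_0=2^{1-k}/B$.

Given $W_0$, the function $\phi(t)=\langle F(X^\circ(t)),v\rangle$ is centred Gaussian with variance at most $C/N$. Since $m_0\ge N^{-1/4}$, we have $\int_0^{t_0}|\phi|\le m_0/8$ outside an event of probability $o(1)$.

Let $\bar m=m-\int_0^t\phi$ and $d=|X^\perp-X^\circ|$. Initially $\bar m\ge3m_0/4$ and $d\le m_0/4$. Suppose that $\bar m\ge m_0/2$, $d\le\bar m$ and $m\le1$. Then $|m-\bar m|\le\bar m/4$ and $|X|\le5$, so
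$$\dot{\bar m}\ge\Lambda(3\bar m/4)^{k-1}-3L\bar m,\qquad\dot d\le3L\bar m.$$

We have $\Lambda m_0^{k-2}\ge cK^{k-2}$. For $K$ large it follows that
$$\dot{\bar m}\ge\tfrac12\Lambda(3\bar m/4)^{k-1}>\dot d.$$
The first two conditions thus persist until $m=1$. This happens before time $C/(\Lambda m_0^{k-2})\le\min(t_0,5^{-k})$. At that moment the overlap is $1/|X|\ge1/5$, and the gradient flow has run for time less than $1/2$. ∎

## SM7: Large degrees (Lemma 6)

Let $V_j=\sum_i\mathbb E|G_{j,i}|^2$, and let $V_j^\parallel$ be the contribution of the $j$-th chaos to $\mathbb EX^2$. Then $\mathbb E\Delta^2=\sum_{j\ge1}(V_j-V_j^\parallel)$. Fix a small $\delta>0$.

**The terms $j>\delta D^2/N$.** Since $\xi_j\ge1$, (3) gives
$$V_j\le Ca^2j^4\tau^{-j}(j/D)^{\gamma j}e^{C\xi_j}.$$
Here $\xi_j\le j/\sqrt\delta$. For $j\le\eta D$, with $\eta=\eta(\delta)$ small, the exponential is absorbed by $(j/D)^{\gamma j/2}$. For $j>\eta D$ we have $\xi_j\le j\sqrt{D/(\eta N)}=o(j)$, and it is absorbed by $\tau^{-j/2}$. These terms therefore sum to $o(a^2)$.

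**The terms $j\le\delta D^2/N$.** Let $\omega$ be a monomial in $z,z'$ in which every variable occurring in $SS'$ has exponent at least $D/2$. Let $F$ be a product of $n$ entries of $M$, with $8n^2\le D^2$. When $s=0$, only the entry $M_{11}$ is used. We claim that
$$\mathbb E[M^\perp_{pq}F\omega]\le\frac{8nN}{D^2}\,\mathbb E[z_pz'_qF\omega]. \tag{13}$$

The case $n=0$ is clear. All the monomials involved have nonnegative expectation, and multiplying one by $z_p^2z_q'^2$ multiplies its expectation by at least $D^2/4$. Integrate by parts in the two Gaussian vectors that form $M^\perp_{pq}$. There are two kinds of terms.

- Both derivatives hit the same factor $M_{pq}$, which becomes $N-1$. There are at most $n$ such terms. Each is at most $(4N/D^2)\,\mathbb E[z_pz'_qF\omega]$.
- They hit two factors $M_{pq_1}M_{p_1q}$, which become $M^\perp_{p_1q_1}$. There are at most $n^2$ such terms. By induction, each is at most $(8nN/D^2)(4/D^2)\,\mathbb E[z_pz'_qF\omega]$.

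Adding these bounds proves (13).

By (12), $V_j$ is a multiple of $\mathbb E[M_{oo}^r\Gamma(M)^j(SS')^{D-j}]$. The quantity $V_j^\parallel$ is the same expression with $z_oz'_o$ in place of the $r$ leading factors $M_{oo}$. Since $j=o(D)$, we may apply (13) to each of these factors. This gives $V_j\le(1+C\delta)V_j^\parallel$.

Altogether $\mathbb E\Delta^2\le C\delta\,\mathbb EX^2+o(a^2)$. Since $a^2\le4\,\mathbb EX^2$ and $\delta$ is arbitrary, the lemma follows. ∎
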